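# The Size of Multi-Objective Bottom-k Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-objective sample contains a weighted sample for every objective in a family $F$. With Poisson sampling, its size is governed by the pps overhead of $F$. With bottom-$k$ sampling, which has fixed size and is composable, it can be much larger. We ask how much of this gap remains when the pps overhead is at most $h$ under every reweighting of the keys.

We show that the worst-case expected size of the multi-objective bottom-$k$ sample is then $\Theta(kh+h^2)$, and that it is $(1+o(1))kh$ when $k/h\to\infty$. We also show that the quadratic term comes from coordinating through shared seeds. The same dedicated samples can be coordinated so that their union has expected size $(k+O(\sqrt{k\log(k+1)}))h$. The leading constant $1$ is optimal in both results. The bounds hold for ppswor and priority sampling, and do not depend on the number of keys, the number of objectives, or any notion of dimension.

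## 1 Introduction

Let $X$ be a finite set of keys and let $F$ be a family of *objectives* $f:X\to[0,\infty)$. A weighted sample for $f$ supports estimates of the sums $\sum_{x\in H}f_x$ over segments $H$. To serve all of $F$, one coordinates the dedicated samples and stores their union. This is the *multi-objective sample* of Cohen, Kaplan and Sen [3], studied in depth by Cohen [2].

For Poisson probability proportional to size (pps) sampling with parameter $k$, the union has expected size at most $k$ times the *pps overhead*
$$\sum_x\sup_{f\in F}\frac{f_x}{\sum_y f_y},$$
also known as the total sensitivity [12]. Bottom-$k$ samples are easier to maintain over streamed or distributed data, since they can be merged without knowing any totals. There is no such formula for the size of their union. The bounds in [2] are $k|F|$ in general, with better ones for monotone and capping functions. That paper also shows that the two kinds of sample can differ greatly in size.

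**Example 1.1** ([2])**.** On $n$ keys, let $F$ consist of the indicators of all sets of size $n/2$. The pps overhead is $2$, yet the multi-objective bottom-$k$ sample has $n/2+k$ keys for $k\le n/2$.

The small overhead in this example is fragile. Restricted to $n/2+1$ of the keys, the same family has pps overhead $n/2+1$. In contrast, the standard bounds for regression and clustering objectives hold for every subset and every choice of importance weights. We call the supremum of the pps overhead over all reweightings the *hereditary overhead*, and ask:

> How large can a multi-objective bottom-$k$ sample be when the hereditary overhead is at most $h$? Are shared seeds the best way to coordinate it?

The table gives our answers, as worst-case expected sizes. Here $\epsilon\in(0,1/2]$ is arbitrary and the implied constants are absolute. The lower bounds are approached as the number of keys grows.

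| Dedicated samples | Coordination | Lower bound | Upper bound |
|---|---|---|---|
| Poisson pps [2] | shared seeds | $kh$ | $kh$ |
| bottom-$k$ | shared seeds | $\max\{kh,\,h^2/4\}$ | $(1+\epsilon)kh+O(\epsilon^{-2}\log\frac1\epsilon)\,h^2$ |
| bottom-$k$ | best possible | $kh$ | $(1+\epsilon)kh+O(\epsilon^{-1}\log\frac1\epsilon)\,h$ |

The usual route to such bounds is a union bound or uniform convergence [14], at a cost that grows with $\log|F|$ or with the pseudo-dimension. Neither is controlled by $h$: the family $[1,2]^X$ has $h\le2$ and pseudo-dimension $|X|$. Recent sparsification theorems give sharp or nearly sharp sizes for set systems [15] and for $\ell_1$ objectives [18]. They construct different summaries, which approximate total sums.

Minimizing the union of samples with prescribed distributions is the classical problem of integrating surveys [7]. Optimal solutions are known for two or three pps surveys [11]. For $k=1$, Makur and Singh [16] attain the pps overhead when the second largest probabilities of the keys sum to at most $1$. Frenkel and Weiner [8] show that $d$ keys suffice for $k=1$ and quadratic objectives in dimension $d$. To our knowledge, neither upper bound for bottom-$k$ samples in the table was known.

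### 1.1 Organization

Section 2 gives the definitions and the benchmark $kh$. Section 3 introduces *soft ranks* and bounds the number of keys whose soft rank is small. Section 4 treats shared seeds, through a replacement inequality that compares true ranks in the data with soft ranks in a much sparser sample. Section 5 constructs the coordination that removes the quadratic term. Section 6 applies the results to norm and metric objectives.

## 2 Bottom-k samples and the hereditary overhead

### 2.1 Bottom-k sampling

Each key receives an independent *base seed* $r_x$. It is exponential with mean $1$ for pps sampling without replacement (ppswor) [19], and uniform on $[0,1]$ for priority sampling [6]. The *$f$-seed* of $x$ is $r_x/f_x$. The sample $S^{(f,k)}$ consists of the keys $x$ with $f_x>0$ for which fewer than $k$ keys have a strictly smaller $f$-seed. Using the same base seeds for all objectives gives
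$$S^{(F,k)}=\bigcup_{f\in F}S^{(f,k)}.$$

We call a seed *regular* if it has one of these two distributions, possibly conditioned on an interval $[0,b]$. Its distribution function $G$ has three properties, each immediate from the explicit formula.

- **(R1)** The density is nonincreasing. Hence $G(z)\ge G(\theta)\min\{1,z/\theta\}$ for all $z\ge0$ and $\theta>0$.
- **(R2)** Multiplying $z$ by $s\ge1$ multiplies the odds $G(z)/(1-G(z))$ by at least $s$.
- **(R3)** $1-G(2z)\le(1-G(z))^2$.

### 2.2 Overhead and covers

For weights $m\in[0,\infty)^X$, write $f(m)=\sum_yf_ym_y$. With $0/0=0$, the hereditary overhead is
$$h^*(F)=\sup_m\sum_x\sup_{f\in F}\frac{f_xm_x}{f(m)}.$$
It does not increase when keys are deleted, reweighted or duplicated. Throughout, $h\ge1$ is an upper bound on $h^*(F)$.

A random set $S\subseteq X$ is a *cover* for $(F,k)$ if, for each $f\in F$, it can be coupled with a set distributed as $S^{(f,k)}$ so as to contain it. The union under any coordination is a cover. Conversely, a cover gives a coordination: draw $S$, and then draw each dedicated sample from its conditional distribution given $S$. By Strassen's theorem [20], $S$ is a cover if and only if
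$$\mathsf E\,\psi(S)\ge\mathsf E\,\psi(S^{(f,k)})\tag{1}$$
for every $f\in F$ and every set function $\psi$ that is nondecreasing under inclusion.

**Lemma 2.1.** *For every $F$, $k$ and $\delta>0$, reweighting and duplicating keys gives an instance on which every cover has expected size at least $kh^*(F)-\delta$.*

*Proof.* Take weights $m$ that nearly attain $h^*(F)$, and make $\ell$ copies of each key $x$, each with weight $m_x$. As $\ell\to\infty$, the $f$-seeds of the copies, multiplied by $\ell$, converge to independent Poisson processes with rates $f_xm_x$. The expected number of copies of $x$ in $S^{(f,k)}$ therefore tends to $kf_xm_x/f(m)$. A cover contains at least as many in expectation. Maximize over $f$ and sum over $x$. ∎

**Infinite families.** In the proofs, $F$ is finite and keys on which all objectives vanish are discarded. The results pass to infinite $F$ as follows. For covers, the distributions on subsets of $X$ form a compact set, and (1) is a closed condition. For shared seeds, the event $x\in S^{(F,k)}$ differs by a null set from the union of the interiors of the events $x\in S^{(f,k)}$, as one sees by lowering $r_x$. Countably many $f$ suffice for this union of open sets.

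## 3 Soft ranks

Fix thresholds $\theta\in(0,\infty)^X$. The *soft rank* of a key $x$ with respect to a set $Y$ is
$$Z_x(Y)=\min_{f\in F:\,f_x>0}\ \sum_{y\in Y\setminus\{x\}}\min\Big\{1,\frac{f_y/\theta_y}{f_x/\theta_x}\Big\}.$$
The sum is the expected number of keys of $Y$ that precede $x$ under $f$, when $r_x=\theta_x$ and each $r_y$ is uniform on $[0,\theta_y]$. Adding a key to $Y$ raises $Z_x(Y)$ by an amount in $[0,1]$. Multiplying all thresholds by a common factor changes nothing.

### 3.1 Counting keys of small soft rank

The proof of the first lemma adapts the reweighting used to reduce leverage scores in [4].

**Lemma 3.1.** *For all $\theta$, $Y$ and $t>0$, at most $th$ keys $x\in Y$ satisfy $1+Z_x(Y)\le t$.*

*Proof.* It suffices to bound the size of $D=\{x\in Y:1+Z_x(Y)<t\}$, and then let $t$ decrease to the desired value. Put $w_y=1/\theta_y$ and fix $\delta>0$. Among the weights supported on $Y$ that satisfy
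$$0\le m_y\le w_y,\qquad t f_ym_y\le\delta+f(m)\qquad(y\in Y,\ f\in F),$$
choose $m$ to maximize $\sum_y m_y$.

Suppose that $m_x<w_x$. Raising $m_x$ can only relax the constraints of other keys, so $tf_xm_x=\delta+f(m)$ for some $f$. Then $f_xm_x/f(m)\ge1/t$. By the definition of $h^*(F)$, there are at most $th$ such keys.

Suppose that $m_x=w_x$, and let $f$ attain $Z_x(Y)$. The number $c=(\delta+f(m))/t$ is at least every $f_ym_y$, including $f_xw_x$. Hence
$$1+Z_x(Y)=\sum_{y\in Y}\min\Big\{1,\frac{f_yw_y}{f_xw_x}\Big\}\ge\sum_{y\in Y}\frac{f_ym_y}{c}=\frac{t\,f(m)}{\delta+f(m)}\ge\frac{t\,f_xw_x}{\delta+f_xw_x}.$$
When $\delta$ is small enough, this is impossible for every $x\in D$. ∎

### 3.2 A deviation inequality

The next lemma says that a small decrease in all seeds compensates for the fluctuations of a rank. It is in the spirit of the steepness inequalities of percolation theory [9], and the induction is the one used for Maurey's property $(\tau)$ [17].

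**Lemma 3.2.** *Let $r$ be a vector of independent regular seeds. Let $\phi$ be nonincreasing in each coordinate, and suppose that changing one coordinate changes $\phi$ by at most $1$. Then for $\lambda,v>0$,*
$$\Pr\big[\phi(e^{-\lambda}r)\le\mathsf E\phi(r)-v\big]\le e^{-\lambda v},\tag{2}$$
$$\Pr\big[\phi(r)\ge\mathsf E\phi(e^{-\lambda}r)+v\big]\le e^{-\lambda v}.\tag{3}$$

*Proof.* Both bounds follow, by the inequalities of Jensen and Markov, from
$$\mathsf E\,e^{\lambda\phi(r)}\cdot\mathsf E\,e^{-\lambda\phi(e^{-\lambda}r)}\le1.\tag{4}$$

Consider first a single coordinate. Let $\tilde r$ have the distribution of $r$ reweighted by $e^{\lambda\phi}$. The weights vary by a factor of at most $e^\lambda$, so the odds of $\tilde r\le z$ are at most $e^\lambda$ times the odds of $r\le z$. By (R2), $e^{-\lambda}r$ is stochastically smaller than $\tilde r$. Since $e^{-\lambda\phi}$ is nondecreasing,
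$$\mathsf E\,e^{-\lambda\phi(e^{-\lambda}r)}\le\mathsf E\,e^{-\lambda\phi(\tilde r)}=1/\mathsf E\,e^{\lambda\phi(r)}.$$

For $n$ coordinates, put $\tilde\phi=\lambda^{-1}\ln\mathsf E_{r_n}e^{\lambda\phi}$. This function of the first $n-1$ coordinates satisfies the hypotheses. The one-coordinate case gives $\mathsf E_{r_n}e^{-\lambda\phi(\,\cdot\,,e^{-\lambda}r_n)}\le e^{-\lambda\tilde\phi(\cdot)}$, and (4) follows by induction. ∎

For $\epsilon\in(0,1/2]$ we use the notation
$$L=\epsilon^{-1}\ln(1/\epsilon)\ge1,\qquad\gamma=\frac{e^\epsilon}{1-\epsilon}=1+O(\epsilon).$$

**Lemma 3.3.** *Let $Y$ include each key $y$ independently with probability $p_y$. If $\mathsf EZ_x(Y)\le t$ for all $x$ in a set $D$, then*
$$\sum_{x\in D}p_x\le\gamma(t+2L)h.$$

*Proof.* With independent uniform $u_y$, write $Y=\{y:u_y\le p_y\}$ and $Y'=\{y:u_y\le e^{-\epsilon}p_y\}$. Apply (3) to $\phi(u)=Z_x(Y')$, with $\lambda=\epsilon$ and $v=L$. For $x\in D$ it shows that $Z_x(Y')\le t+L$ with probability at least $1-\epsilon$. This event is independent of the event $x\in Y'$.

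The expected number of keys $x\in Y'$ with $1+Z_x(Y')\le t+2L$ is thus at least $\gamma^{-1}\sum_{x\in D}p_x$. By Lemma 3.1, this number never exceeds $(t+2L)h$. ∎

The last step is a counting argument in the style of Clarkson and Shor [1].

## 4 Coordination by shared seeds

**Theorem 4.1.** *For ppswor and for priority sampling, for all $k\ge1$ and $\epsilon\in(0,1/2]$,*
$$\mathsf E|S^{(F,k)}|\le(1+\epsilon)kh+O\big(\epsilon^{-2}\log(1/\epsilon)\big)\,h^2.$$

### 4.1 A replacement inequality

The objective that places a key in $S^{(F,k)}$ may depend on all the seeds, so true ranks can be far smaller than soft ranks in the same data. We compare them instead with soft ranks in a sparse random sample. The proof replaces one term at a time, as in Lindeberg's method.

**Lemma 4.2.** *Let $I$ be a finite set, let $V\subset[0,1]^I$ be finite and nonempty, and let the $u_y$, $y\in I$, be independent and uniform on $[0,1]$. Let $Y$ include each $y$ independently with probability $\pi_y\in(0,1]$. Then*
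$$\mathsf E\min_{v\in V}\big|\{y:u_y<v_y\}\big|\ \ge\ \mathsf E\min_{v\in V}\sum_{y\in Y}\frac{v_y}{\pi_y}-\sum_y\pi_y.$$

*Proof.* Take $Y$ independent of $u$. For each $y$ in turn, replace the term $\mathbf 1[u_y<v_y]$ by $\mathbf 1[y\in Y]v_y/\pi_y$. We show that this raises the expected minimum by at most $\pi_y$.

Condition on the randomness of all other terms, and denote their sum by $c(v)$. After subtracting a constant, $\min_vc(v)=0$. Let
$$z=\min\{v_y: v\in V,\ c(v)<1\}.$$
If $u_y<z$, then every $v$ has $c(v)\ge1$ or $u_y<v_y$. So before the replacement, the expected minimum is at least $z$.

After the replacement, the minimum is $0$ when $y\notin Y$ and at most $1+z/\pi_y$ when $y\in Y$. Its expectation is at most $z+\pi_y$. ∎

### 4.2 Upper bound on sample size

*Proof of Theorem 4.1.* Let $G$ be the distribution function of the base seeds. Define the *rank* of $x$ at level $z$ by
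$$W_x(z)=\min_{f:\,f_x>0}\big|\{y\ne x:r_y<zf_y/f_x\}\big|.$$
The function $W_x$ is independent of $r_x$, and $x\in S^{(F,k)}$ if and only if $W_x(r_x)\le k-1$. The mean $\mathsf EW_x(z)$ is continuous, nondecreasing and zero at $z=0$.

Put $T=k+1/\epsilon$, and choose $b>0$ with $|X|(1-G(b))\le1$. Let $\theta_x$ be the largest $z\le b$ with $\mathsf EW_x(z)\le T$, and let
$$N=\sum_xG(\theta_x).$$

We first bound the sample size in terms of $N$. If $\theta_x<b$, then $\mathsf EW_x(\theta_x)=T$. For $s>1$, inequality (2) with $\lambda=\ln s$ gives
$$\Pr[W_x(s\theta_x)\le k-1]\le s^{-1-1/\epsilon}.$$
By (R1), $\theta_xG'(s\theta_x)\le G(\theta_x)$. Therefore
$$\Pr[x\in S^{(F,k)}]\le G(\theta_x)+\int_1^\infty s^{-1-1/\epsilon}\,\theta_xG'(s\theta_x)\,ds\le(1+\epsilon)G(\theta_x).$$
If $\theta_x=b$, the probability is at most $1\le G(\theta_x)+1/|X|$. Summing over keys,
$$\mathsf E|S^{(F,k)}|\le(1+\epsilon)N+1.\tag{5}$$

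It remains to bound $N$. Put $\beta=\gamma h/\epsilon\ge1$, and let $Y$ include each key independently with probability $\pi_y=G(\theta_y)/\beta$. Fix $x$. Apply Lemma 4.2 to the keys $y\neq x$, with $u_y=G(r_y)$ and one vector $v_y=G(\theta_xf_y/f_x)$ for each $f$ with $f_x>0$. The left side is $\mathsf EW_x(\theta_x)\le T$. On the right side, (R1) gives
$$\frac{v_y}{\pi_y}\ge\beta\min\Big\{1,\frac{f_y/\theta_y}{f_x/\theta_x}\Big\}.$$
Hence $T\ge\beta\,\mathsf EZ_x(Y)-N/\beta$ for every $x$. Lemma 3.3, with $D=X$, now yields
$$\frac N\beta\le\gamma h\Big(\frac T\beta+\frac N{\beta^2}+2L\Big).$$
Substituting the value of $\beta$,
$$(1-\epsilon)N\le\gamma hT+2\gamma^2Lh^2/\epsilon.$$
Together with (5), this gives $(1+O(\epsilon))kh+O(L/\epsilon)h^2$. Rescaling $\epsilon$ by a constant completes the proof. ∎

**Composability.** The theorem applies to every subset of the keys, and so to each intermediate sample of a streamed or distributed computation. The auxiliary keys used by the estimators of [2] lie in $S^{(F,k+1)}$, so they are accounted for by replacing $k$ with $k+1$.

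### 4.3 Lower bound on sample size

**Theorem 4.3.** *For all $h\ge1$ and $k\ge1$, the supremum of $\mathsf E|S^{(F,k)}|$ over instances with $h^*(F)\le h$ is at least $\max\{kh,h^2/4\}$. It is therefore $\Theta(kh+h^2)$.*

*Proof.* Fix an integer $d\ge0$ and a real $\rho\ge1$. On $n$ keys, let $F$ consist of the functions that equal $\rho$ on one key, $0$ on at most $d$ other keys, and $1$ elsewhere.

Given weights $m$, let $M$ be the total weight outside the $d$ heaviest keys. Every $f\in F$ has $f(m)\ge M$. The $d$ heaviest keys contribute at most $d$ to the overhead, and any other key $x$ contributes at most $\rho m_x/M$. Thus $h^*(F)\le d+\rho$.

Let $\tau$ be the $(d+k)$th smallest base seed. Every key $x$ with $r_x\le\rho\tau$ is sampled. To see this, place the value $\rho$ on $x$, and the zeros on the $d$ other keys with the smallest base seeds.

As $n\to\infty$, the values $nr_x$ converge to a Poisson process of rate $1$. In that process, the expected number of points up to $\rho$ times the $(d+k)$th point is $\rho(d+k)$. By Fatou's lemma,
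$$\liminf_{n\to\infty}\mathsf E|S^{(F,k)}|\ge\rho(d+k).$$
Take $\rho=h-d$, first with $d=0$ and then with $d=\lfloor h/2\rfloor$. ∎

A related quadratic count is known in stochastic geometry. The convex hull of a Poisson process in $\mathbb R^d$ with intensity $\|w\|^{-d-2}$ has $d(d+1)$ vertices in expectation [10, Example 1.6].

## 5 Asymptotically optimal coordination

When $k$ is much smaller than $h$, shared seeds can exceed the benchmark $kh$ by a factor of order $h/k$. We now avoid this loss while preserving the exact distribution of every dedicated sample.

**Theorem 5.1.** *For ppswor and for priority sampling, for all $k\ge1$ and $\epsilon\in(0,1/2]$, there is a cover $S$ for $(F,k)$ with*
$$\mathsf E|S|\le(1+\epsilon)kh+O\big(\epsilon^{-1}\log(1/\epsilon)\big)\,h.$$
*In particular, there is one with $\mathsf E|S|\le\big(k+O(\sqrt{k\log(k+1)})\big)h$.*

A *pool* is a set $A$ of keys, each with a regular seed distribution $G_y$. Let $B_f(A)$ be the bottom-$k$ sample for $f$ obtained from independent seeds with these distributions. We first reduce $X$ to a pool of at most $5kh$ keys, saving a few of the removed keys. We then sample from the reduced pool.

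### 5.1 Reducing the pool

**Algorithm 1.** Start with the pool $A=X$ and with $U=\emptyset$. While $n=|A|$ exceeds $5kh$:

1. Let $\theta_y$ be the median of $G_y$. Choose $x\in A$ with $1+Z_x(A)\ge n/h$.
2. Toss a fair coin. On heads, condition the seed distribution of $x$ on $[0,\theta_x]$.
3. On tails, remove $x$ from $A$, and add it to $U$ with probability $\alpha_n=\exp\big((5kh-n)/(4h)\big)$.

The key in step 1 exists by Lemma 3.1. The algorithm stops with probability $1$.

**Lemma 5.2.** *At termination, $\mathsf E|U|\le5h$. Moreover, for every $f\in F$ and every nondecreasing $\psi$,*
$$\mathsf E\,\psi(U\cup B_f(A))\ge\mathsf E\,\psi(S^{(f,k)}).$$

*Proof.* There is at most one removal for each value of $n$. Hence
$$\mathsf E|U|\le\sum_{n>5kh}\alpha_n\le\frac1{1-e^{-1/(4h)}}\le4h+1\le 5h.$$

Since $\psi$ is bounded, it suffices to show that no iteration decreases $\mathsf E\,\psi(U\cup B_f(A))$. Identify heads with the event $r_x\le\theta_x$. Conditioned on heads, the old pool has the same seed distributions as the new one.

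Condition on tails, and on the value $B$ of $B_f(A\setminus\{x\})$. The sample $B_f(A)$ is contained in $B\cup\{x\}$. It is therefore enough to show that it contains $x$ with conditional probability at most $\alpha_n$.

We may assume that $f_x>0$. Since $Z_x(A)>5k-1$, we have $|B|=k$. Let $\tau$ be the largest $f$-seed in $B$. For $x$ to be sampled, we need $\tau>\xi:=\theta_x/f_x$. The conditional density of $\tau$ is proportional to $g(\tau)Q(\tau)$, where
$$g(\tau)=\frac{d}{d\tau}\prod_{y\in B}G_y(f_y\tau),\qquad Q(\tau)=\prod_{y\in A\setminus(B\cup\{x\})}\big(1-G_y(f_y\tau)\big).$$
By (R1), $g(2\tau)\le2^{k-1}g(\tau)$. By (R3), $Q(2\tau)\le Q(\tau)^2$. Since $Q$ is nonincreasing,
$$\int_\xi^\infty gQ=2\int_{\xi/2}^\infty g(2\tau)Q(2\tau)\,d\tau\le2^kQ(\xi/2)\int_0^\infty gQ.$$
Because $G_y(\theta_y)=1/2$, property (R1) gives $G_y(f_y\xi/2)\ge\frac14\min\{1,f_y\xi/\theta_y\}$. Thus $Q(\xi/2)\le\exp(-(Z_x(A)-k)/4)$. The conditional probability is at most
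$$\exp\Big(k\ln2+\frac{k+1}4-\frac n{4h}\Big)\le\alpha_n.\qquad∎$$

### 5.2 Sampling from a small pool

**Lemma 5.3.** *For a pool with $|A|\le5kh$, there is a random set $S'\subseteq A$ with*
$$\mathsf E|S'|\le(1+O(\epsilon))kh+O(L)h$$
*such that $\mathsf E\,\psi(S')\ge\mathsf E\,\psi(B_f(A))$ for every $f\in F$ and every nondecreasing $\psi$.*

*Proof.* Put $t=(1+\epsilon)k+3L$ and $T=t+L$.

*Thresholds.* Choose $0<\theta_-<\theta_+$ with $\sum_yG_y(\theta_-)\le1$ and $\sum_y(1-G_y(\theta_+))\le1$. For $\theta\in[\theta_-,\theta_+]^A$, let
$$\mu_x(\theta)=\mathsf EZ_x(\{y\in A:r_y\le\theta_y\}),$$
with soft ranks computed at $\theta$. This function is continuous. Consider the map that sends each $\theta_x$ to $\theta_x+T-\mu_x(\theta)$, clipped to $[\theta_-,\theta_+]$. By Brouwer's theorem it has a fixed point $\theta$, at which
$$\theta_x>\theta_-\ \Rightarrow\ \mu_x(\theta)\le T,\qquad\theta_x<\theta_+\ \Rightarrow\ \mu_x(\theta)\ge T.$$

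*The sample.* Define
$$P=\{y\in A:r_y\le e^\epsilon\theta_y\},\qquad R=\{x\in A\setminus P:Z_x(P)<t\}.$$
Using an independent coin, let $S'=P\cup R$ with probability $1-\epsilon$, and $S'=A$ otherwise.

*Size.* Apply Lemma 3.3 to $D=\{x:\theta_x>\theta_-\}$. Together with (R1), it gives
$$\mathsf E|P|\le e^\epsilon\sum_xG_x(\theta_x)\le e^\epsilon\big(\gamma(T+2L)h+1\big).$$
If $\theta_x<\theta_+$, then (2) gives $\Pr[Z_x(P)<t]\le e^{-\epsilon L}=\epsilon$. Among the keys with $\theta_x=\theta_+$, at most one lies outside $P$ in expectation. So $\mathsf E|R|\le\epsilon|A|+1$, and
$$\mathsf E|S'|\le\mathsf E|P|+2\epsilon|A|+1,$$
which is within the stated bound.

*Covering.* Fix $f$ and condition on the set $P$, which determines $R$. We claim that $B_f(A)\subseteq P\cup R$ with probability at least $1-\epsilon$, whatever the value of $P$.

This is certain if $f$ vanishes on $A\setminus(P\cup R)$. Otherwise, let $x$ minimize $\xi=e^\epsilon\theta_x/f_x$ over that set. All keys in that set have $f$-seeds greater than $\xi$. The seeds of the keys in $P$ are conditionally independent, and by (R1),
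$$\sum_{y\in P}\Pr[r_y\le f_y\xi\mid P]\ge\sum_{y\in P}\min\Big\{1,\frac{f_y\xi}{e^\epsilon\theta_y}\Big\}\ge Z_x(P)\ge t.$$
By the Chernoff bound, the probability that fewer than $k$ of these keys have $f$-seed at most $\xi$ is at most $\exp(-(t-k)^2/(2t))$. Since $t-k\ge3L$ and $(t-k)/t\ge2\epsilon/3$, this is at most $\epsilon$. The claim follows, and with it
$$\mathsf E[\psi(B_f(A))\mid P]\le(1-\epsilon)\psi(P\cup R)+\epsilon\,\psi(A)=\mathsf E[\psi(S')\mid P].\qquad∎$$

*Proof of Theorem 5.1.* Run Algorithm 1, apply Lemma 5.3 to the final pool, and let $S=U\cup S'$. Lemma 5.3 for the function $\psi(U\cup\cdot\,)$, followed by Lemma 5.2, gives (1). Add the two size bounds and rescale $\epsilon$. For the last statement, take $\epsilon=\min\{1/2,\sqrt{\ln(k+1)/k}\}$. ∎

The additive term cannot be dropped altogether.

**Example 5.4.** Consider ppswor with $k=1$ on $n$ keys. Let objective $i$ equal $1/2$ on key $i$ and $1$ elsewhere. For weights $m_1\ge m_2\ge\cdots$ that sum to $1$, the overhead is at most
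$$\frac{m_1}{1-m_2/2}+\frac{1-m_1}{1-m_1/2}\le\frac43,$$
where we used $m_2\le\min\{m_1,1-m_1\}$. A cover equals $\{i\}$ with probability at most $1/(2n-1)$, since objective $i$ must then select key $i$. Its expected size is therefore at least $2-n/(2n-1)$, which tends to $3/2$. Disjoint copies of this instance give arbitrarily large $h$ for which every cover has expected size at least $(9/8-o(1))h$.

## 6 Norm and metric objectives

The universal samples of [2] serve functions of one scalar value. Theorem 4.1 gives a counterpart for vector values.

**Corollary 6.1.** *Let each key carry a vector $w_x\in\mathbb R^d$, and fix $p\ge1$. Let $F$ contain the objective $f_x=\|w_x\|^p$ for every seminorm on $\mathbb R^d$. Then Theorems 4.1 and 5.1 hold with $h=d^{\max\{1,p/2\}}$.*

*Proof.* Lewis's theorem [13] (see also [5]) implies that every finite collection of vectors in $\mathbb R^d$ satisfies
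$$\sum_x\sup_a\frac{|\langle a,w_x\rangle|^p}{\sum_y|\langle a,w_y\rangle|^p}\le d^{\max\{1,p/2\}}.$$
Reweighting only rescales the vectors. Given a seminorm and a key $x$, the Hahn–Banach theorem gives $a$ with $|\langle a,\cdot\rangle|\le\|\cdot\|$ and equality at $w_x$. So allowing all seminorms increases no term of the sum. ∎

For $p\le2$, a single composable sample of expected size $(1+\epsilon)kd+O_\epsilon(d^2)$ thus contains a bottom-$k$ sample for every seminorm. A data set with $k$ copies of each basis vector requires $kd$ keys.

**Corollary 6.2.** *Let the keys be points in any metric space, and fix $p\ge1$. Let $F$ contain $f_x=\mathrm{dist}(x,C)^p$ for every nonempty set $C$ of at most $j$ centers. Then Theorems 4.1 and 5.1 hold with $h=2^{p-1}+2^{2p-1}j$. In particular, $\mathsf E|S^{(F,k)}|=O_p(kj+j^2)$.*

*Proof.* We recall the standard sensitivity argument [12, 21]. Fix weights $m$ and a finite subfamily, and let $C^*$ be its cheapest set of centers. Suppose that $x$ belongs to the cluster of $c\in C^*$, and that this cluster has weight $M$. For any $C$ in the subfamily, summing the triangle inequality over the cluster gives
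$$M\,\mathrm{dist}(c,C)^p\le2^{p-1}\big(\mathrm{cost}(C^*)+\mathrm{cost}(C)\big)\le2^p\,\mathrm{cost}(C).$$
A second use of the triangle inequality gives
$$\frac{m_x\,\mathrm{dist}(x,C)^p}{\mathrm{cost}(C)}\le2^{p-1}\frac{m_x\,\mathrm{dist}(x,C^*)^p}{\mathrm{cost}(C^*)}+2^{2p-1}\frac{m_x}M.$$
Sum over $x$. ∎

## 7 Conclusion

In the worst case over importance weights, fixed-size dedicated samples cost asymptotically no more than Poisson samples. Shared seeds achieve this when $k/h\to\infty$, and in general they pay an additive term of order $h^2$. A different coordination achieves it as $k\to\infty$, uniformly in $h$.

The hereditary overhead can be pessimistic for a particular data set. It equals $n$ for threshold functions on $n$ distinct values, so our results do not replace the logarithmic bound of [2] for unweighted monotone objectives. Also, Theorem 5.1 is an existence result, and its coordination uses the whole data set. We leave open whether it can be computed efficiently, and whether its size can be reduced to $(k+O(1))h$.

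## References

[1] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[2] E. Cohen. Multi-objective weighted sampling. In *HotWeb*, 2015. Full version: arXiv:1509.07445.

[3] E. Cohen, H. Kaplan, and S. Sen. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. In *VLDB*, 2009.

[4] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[5] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[6] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[7] L. R. Ernst. The maximization and minimization of sample overlap problems: A half century of results. U.S. Bureau of Labor Statistics, 1999.

[8] P. E. Frenkel and M. Weiner. Classical information storage in an $n$-level quantum system. *Comm. Math. Phys.*, 340, 2015.

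[9] G. R. Grimmett and M. S. T. Piza. Decay of correlations in random-cluster models. *Comm. Math. Phys.*, 189, 1997.

[10] Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. arXiv:2110.08201, 2021.

[11] K. Krishnamoorthy and S. K. Mitra. Optimal integration of two or three PPS surveys with common sample size $n>1$. *Sankhyā B*, 49(3):283–306, 1987.

[12] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In *SODA*, 2010.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

[14] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. System Sci.*, 62, 2001.

[15] S. Lovett, R. Meka, and Y. Wang. Moonflowers and efficient code sparsification. arXiv:2605.08676, 2026.

[16] A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

[17] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1, 1991.

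[18] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[19] B. Rosén. Asymptotic theory for order sampling. *J. Statist. Plann. Inference*, 62(2), 1997.

[20] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

[21] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *FSTTCS*, 2012.
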